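\documentclass[a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{problem}[proposition]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\DeclareMathOperator{\gn}{gn}
\DeclareMathOperator{\df}{def}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MI}{\mathbf{I}}

\begin{document}

\title{Guessing Games on Triangle-free Graphs\\ Near the Independence Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The guessing number of a graph with $n$ vertices and independence number $\alpha$ is at most $n-\alpha$. Cameron, Dang and Riis showed that the Clebsch, $M_{22}$ and Higman--Sims graphs come within $1$ of this bound, although they are triangle-free and have $\alpha<n/3$. We ask how small the gap can be for a triangle-free graph with given $n$ and $\alpha$, and show that the answer changes at $\alpha=n^{2/3}$. Fix $\epsilon>0$ and let $n\to\infty$. For $n^{2/3+\epsilon}\le\alpha\le n/2$ the least possible gap is $(n-2\alpha)/(n-\alpha)+o(1)$. For $n^{1/2+\epsilon}\le\alpha\le n^{2/3}$ it is $n^{2+o(1)}/\alpha^3$. In particular, there are triangle-free graphs with $\alpha=n^{2/3+o(1)}$ whose guessing number is at least $n-\alpha-1$ over every alphabet, and the exponent $2/3$ is best possible, even for non-linear strategies.
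\end{abstract}

\section{Introduction}
Riis \cite{Riis} introduced guessing games as a way of studying multiple unicast problems in network coding. A player sits at each vertex of a graph, sees the random values given to its neighbours, and tries to name its own value. The guessing number $\gn(G)$ measures how likely it can be made that all the players are right. For an undirected graph on $n$ vertices we have $\gn(G)\le n-\alpha(G)$, where $\alpha(G)$ is the independence number. In the associated network there are $n-\alpha(G)$ messages, so the \emph{gap} $n-\alpha(G)-\gn(G)$ measures how far the network is from being solvable.

Strategies built from cliques achieve at most $n/2$ on a triangle-free graph. Cameron, Dang and Riis \cite{CDR} did better on five triangle-free strongly regular graphs. For three of them the gap is at most $1$: the guessing numbers of the Clebsch graph, the $M_{22}$ graph and the Higman--Sims graph lie in $[10,11]$, $[55,56]$ and $[77,78]$, the upper end being $n-\alpha(G)$ each time. Gadouleau, Richard and Fanchon \cite[Theorem 7]{GRF} proved that a linear strategy on a triangle-free graph reaches $n-\alpha(G)$ only if the graph has a matching of that size.

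Most related work concerns the ratio $\gn(G)/n$. Barg and Z\'emor \cite{BZ} gave triangle-free families for which it tends to $3/4$, and families for which it tends to $1$ appear in \cite{GH,BSY,HX}. The low-rank matrices of Codenotti, Pudl\'ak and Resta \cite{CPR} give $n-\gn(G)=O(n^{3/4})$, and in the recent construction of Lu, Wu and Zhou \cite{LWZ} the rank and the independence number both have order $n^{3/4}$. We know of no earlier triangle-free family with $\alpha(G)=o(n)$ in which the gap has been shown to be bounded.

This paper asks whether the small gap of the three graphs above is a sporadic phenomenon and, more generally, what the least gap is for a triangle-free graph with $n$ vertices and independence number $a$. We prove that for $a<n/2$ the gap is at least
\[
\max\left\{\frac{n-2a}{n-a},\ \frac{(n-2a)^2}{10a^3}\right\}.
\]
Our main work is a construction showing that each term is essentially sharp. For fixed $\epsilon>0$ and large $n$, the first is correct up to an additive error $n^{-1/3+\epsilon}$ when $n^{2/3+\epsilon}\le a\le n/2$. The second is correct up to a factor $O(n^{\epsilon})$ when $n^{1/2+\epsilon}\le a\le n^{2/3}$. Every triangle-free graph has $a\ge\sqrt n-1$, so no exponent below $1/2$ can occur.

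Section \ref{Sec:Def} contains the definitions. In Section \ref{Sec:Upper} we use entropy to bound the guessing number from above. In Section \ref{Sec:Tilings} we isolate the feature of the Higman--Sims graph which is responsible for its small gap, and turn it into a general source of strategies. Section \ref{Sec:Base} constructs graphs with this feature. The main results are stated and proved in Section \ref{Sec:Main}.

\section{Definitions}\label{Sec:Def}
All graphs are finite, simple and undirected. We write $\Gamma(v)$ for the neighbourhood of a vertex $v$. The identity and all-one matrices are $I$ and $J$, and $\one_U$ is the characteristic column vector of a set $U$. A binary relation on a finite set is identified with its $0$--$1$ matrix.

In the \emph{guessing game} $(G,s)$, each vertex $v$ is assigned a value $x_v$ from an alphabet of size $s\ge2$. A \emph{strategy} gives each $v$ a function $f_v$ of the values on $\Gamma(v)$. An assignment is \emph{winning} if $x_v=f_v(x_{\Gamma(v)})$ for all $v$. We let $\gn(G,s)$ be the logarithm to base $s$ of the largest number of winning assignments of any strategy. The limit $\gn(G)=\lim_{s\to\infty}\gn(G,s)$ exists, and
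\begin{equation}\label{Eq:Basic}
\gn(G,s)\le\gn(G)\le |V(G)|-\alpha(G)\qquad\text{for all }s\ge2;
\end{equation}
see \cite{CM} or \cite[Section 3]{CDR}.

\begin{definition}
The \emph{gap} of $G$ is $\delta(G)=|V(G)|-\alpha(G)-\gn(G)$. We write $\delta(n,a)$ for the least gap of a triangle-free graph with $n$ vertices and independence number $a$, when such a graph exists.
\end{definition}

For example, suppose that $n/2\le a\le n$, and take $n-a$ disjoint edges together with $2a-n$ isolated vertices. If each matched player guesses the value of its partner and each isolated player guesses $0$, there are $s^{n-a}$ winning assignments. So $\delta(n,a)=0$, and only the case $a<n/2$ is of interest.

A matrix \emph{represents} $G$ over a field if its diagonal entries are non-zero and its entries at distinct non-adjacent pairs are zero. The least rank of such a matrix is the \emph{minrank} of $G$. Over a finite field, the kernel of a representing matrix is the set of winning assignments of a linear strategy. Hence the minrank over a finite field is at least $|V(G)|-\gn(G)$.

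\section{Upper bounds using entropy}\label{Sec:Upper}
Throughout this section $G$ is a triangle-free graph with $n$ vertices and independence number $a<n/2$. We fix an independent set $S$ of size $a$, and put $C=V(G)\setminus S$ and $\tau=|C|=n-a$. Every vertex of $C$ has a neighbour in $S$.

Fix $s$ and an optimal strategy for $(G,s)$, and let $X$ be a uniformly random winning assignment. Entropy $H$ and mutual information $\MI$ are taken to base $s$. Each $X_v$ is a function of $X_{\Gamma(v)}$, so
\[
\gn(G,s)=H(X)=H(X_C)=\tau-\eta
\]
for some $\eta\ge0$. For disjoint sets $Z,U\subseteq C$ put $\df_Z(U)=|U|-H(X_U\mid X_Z)$. This does not decrease when $U$ is enlarged, and
\begin{equation}\label{Eq:Def}
\df_Z(C\setminus Z)=\tau-|Z|-H(X_C)+H(X_Z)\le\eta.
\end{equation}

For $c\in C$, let $D_c$ be the set of vertices of $C$ which are adjacent to $c$ or have a common neighbour with $c$ in $S$. Thus $c\in D_c$, and $u\in D_c$ if and only if $c\in D_u$. These sets are the neighbourhoods in the reduced graph which Gadouleau, Richard and Fanchon \cite{GRF} use to study linear strategies.

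\begin{lemma}\label{Lem:Local}
If $Z\subseteq C$ and $c\in C\setminus Z$, then $H(X_c\mid X_S,X_Z)\le\df_Z(D_c\setminus Z)$.
\end{lemma}

\begin{proof}
Let $S_c=\Gamma(c)\cap S$. Let $U$ be the set of neighbours of $c$ in $C\setminus Z$, and let $U'$ be the set of vertices of $C\setminus Z$ with a neighbour in $S_c$. Then $U\cup U'=D_c\setminus Z$, and $U\cap U'=\emptyset$ because $G$ is triangle-free.

The value $X_c$ is a function of $(X_{S_c},X_U,X_Z)$. Also $c\in U'$, and so $(X_c,X_{S_c})$ is a function of $(X_{U'},X_Z)$. Therefore
\begin{align*}
H(X_c\mid X_S,X_Z)&\le H(X_c\mid X_{S_c},X_Z)=\MI(X_c;X_U\mid X_{S_c},X_Z)\\
&\le\MI(X_c,X_{S_c};X_U\mid X_Z)\le\MI(X_{U'};X_U\mid X_Z)\\
&\le|U|+|U'|-H(X_{U\cup U'}\mid X_Z)=\df_Z(D_c\setminus Z).\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{Thm:Upper}
If $G$ is a triangle-free graph with $n$ vertices and independence number $a<n/2$, then
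\[
\delta(G)\ge\frac{n-2a}{n-a}\qquad\text{and}\qquad\delta(G)\ge\frac{(n-2a)^2}{10a^3}.
\]
\end{theorem}

\begin{proof}
Since $s$ is arbitrary, it is enough to prove both bounds for $\eta$. Note that $n-2a=\tau-a$.

By Lemma \ref{Lem:Local} and (\ref{Eq:Def}) with $Z=\emptyset$, we have $H(X_c\mid X_S)\le\eta$ for all $c\in C$. Choose $c_0\in C$. Its value is determined by the values of the other vertices, so
\[
\tau-\eta=H(X)\le H(X_S)+\sum_{c\in C\setminus\{c_0\}}H(X_c\mid X_S)\le a+(\tau-1)\eta.
\]
This gives $\eta\ge(\tau-a)/\tau$, which is the first bound.

For the second, observe that all degrees are at most $a$, since neighbourhoods are independent. Hence $\tau\le a^2$, and
\[
\sum_{c\in C}|D_c|\le\sum_{c\in C}|\Gamma(c)|+\sum_{v\in S}|\Gamma(v)|^2\le 2a^3.
\]
Put $\Delta=4a^3/(\tau-a)$, so that $\Delta\ge4$, and let $Z=\{c\in C:|D_c|>\Delta\}$. Then $|Z|\le(\tau-a)/2$.

We now follow the usual chain rule proof of Shearer's lemma \cite{CGFS}. Order $C\setminus Z$, and for $u\in C\setminus Z$ put $e_u=1-H(X_u\mid X_{<u},X_Z)$, where $X_{<u}$ lists the values of the vertices before $u$. These numbers are non-negative, and their sum is $\df_Z(C\setminus Z)\le\eta$. Conditioning does not increase entropy, so $\df_Z(U)\le\sum_{u\in U}e_u$ for every $U\subseteq C\setminus Z$. A vertex $u\in C\setminus Z$ lies in exactly $|D_u|\le\Delta$ of the sets $D_c$. By Lemma \ref{Lem:Local},
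\[
\tau-\eta\le H(X_S,X_Z)+\sum_{c\in C\setminus Z}\df_Z(D_c\setminus Z)\le a+\frac{\tau-a}{2}+\Delta\eta.
\]
It follows that
\[
\eta\ge\frac{\tau-a}{2(\Delta+1)}\ge\frac{2(\tau-a)}{5\Delta}=\frac{(\tau-a)^2}{10a^3}.\qedhere
\]
\end{proof}

\section{Lower bounds using tilings}\label{Sec:Tilings}
We first look at the Higman--Sims graph. Let $A$ be the adjacency matrix of the $M_{22}$ graph, whose vertices are the blocks of $S(3,6,22)$, joined when disjoint. The blocks through a point $p$ form an independent set $U_p$. Two distinct blocks meet in $0$ or $2$ points, so
\[
\sum_p\one_{U_p}\one_{U_p}^\top=6I+2(J-I-A)\equiv(A+I)-J\pmod 3.
\]
Thus, over $\mathbb F_3$, a representing matrix differs from a matrix of rank one by $22$ terms, each of rank one and supported on an independent set. Adding a new vertex joined to each of these sets gives the Higman--Sims graph with one vertex removed. We shall imitate this over the integers.

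Let $B$ be a graph with adjacency matrix $A$. A \emph{rectangle} is a matrix $\one_U\one_{U'}^\top$, and the sets $U$ and $U'$, which may overlap or be empty, are its \emph{sides}. It is a \emph{tile} if $U\cup U'$ is independent in $B$. A \emph{combination} will always mean a linear combination with integer coefficients.

\begin{lemma}\label{Lem:Strategy}
Let $B$ be triangle-free, let $L$ be a combination of at most $\rho$ rectangles, and suppose that
\begin{equation}\label{Eq:Tiling}
L-(A-I)=\sum_{i=1}^m\gamma_i\one_{U_i}\one_{U_i'}^\top
\end{equation}
is a combination of $m$ tiles. Form $G$ by adding to $B$ pairwise non-adjacent vertices $z_1,\dots,z_m$ with $\Gamma(z_i)=U_i\cup U_i'$. Then $G$ is triangle-free, and $\gn(G,s)\ge|V(B)|-\rho$ for every $s\ge2$.
\end{lemma}

\begin{proof}
Each new vertex has an independent neighbourhood, so it lies in no triangle. Take the integers modulo $s$ as the alphabet. The player $z_i$ guesses $\sum_{u\in U_i'}x_u$, and a player $v\in V(B)$ guesses
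\[
\sum_{u\in V(B)}A(v,u)x_u+\sum_{i:\,v\in U_i}\gamma_ix_{z_i}.
\]
Both use only values which the player can see.

The equation $Lx=0$ is implied by at most $\rho$ homogeneous linear equations, so it holds for at least $s^{|V(B)|-\rho}$ assignments $x$ to $V(B)$. Extend such an $x$ by giving each $z_i$ the value that it guesses. Applying (\ref{Eq:Tiling}) to $x$ gives $x=Ax+\sum_i\gamma_ix_{z_i}\one_{U_i}$, so the players in $B$ are also right.
\end{proof}

For $G$ to have small independence number we need $m$ to be much smaller than $|V(B)|$. We arrange this by taking many copies of one graph, which can share most of their tiles.

\begin{definition}
Let $\rho,m_1,m_2$ be positive integers. A graph $B$ is \emph{$(\rho,m_1,m_2)$-tileable} if
\begin{itemize}
\item[\rm(i)] $A-I$ is a combination of at most $m_1$ rectangles, each side of which is an independent set;
\item[\rm(ii)] there is a combination $L$ of at most $\rho$ rectangles such that $L-(A-I)$ is a combination of at most $m_2$ tiles.
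\end{itemize}
\end{definition}

\begin{proposition}\label{Prop:Copies}
Let $B$ be a $(\rho,m_1,m_2)$-tileable triangle-free graph with $n_0$ vertices and chromatic number at most $h$. Let $n$ be a positive integer, and put $m=m_2+\lceil n/n_0\rceil m_1$.
\begin{itemize}
\item[\rm(a)] For every integer $a$ with $m+\rho\le a\le n$, there is a triangle-free graph $G$ with $n$ vertices and independence number $a$ such that $\gn(G,s)\ge n-a-\rho$ for all $s\ge2$.
\item[\rm(b)] If $\rho=1$, then for every integer $a$ with $m+h<a\le n/2$ we have
\[
\delta(n,a)\le\frac{n-2a+m+h}{n-a}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Take $r=\lceil n/n_0\rceil$ disjoint copies of $B$. The matrix $J_r\otimes L$ is a combination of at most $\rho$ rectangles, and
\[
J_r\otimes L-I_r\otimes(A-I)=J_r\otimes\bigl(L-(A-I)\bigr)+(J_r-I_r)\otimes(A-I).
\]
The first term on the right is a combination of at most $m_2$ tiles. For the second, let $U$ and $U'$ be independent sets of $B$. Then $(J_r-I_r)\otimes\one_U\one_{U'}^\top$ is the sum, over $j=1,\dots,r$, of the rectangles with sides $\{j\}\times U$ and $(\{1,\dots,r\}\setminus\{j\})\times U'$. These are tiles, since the union of the two sides meets each copy of $B$ in an independent set. So the union of the copies satisfies (\ref{Eq:Tiling}) with $m$ tiles, some possibly empty. By restriction, so does each of its induced subgraphs.

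Order the vertices of the union, and for $0\le t\le n$ let $B_t$ be the subgraph induced on the first $t$ of them. Let $B_t^+$ be the graph on $t+m$ vertices given by Lemma \ref{Lem:Strategy}.

(a) For $0\le t\le n-m$, let $G_t$ consist of $B_t^+$ and $n-m-t$ isolated vertices, which guess $0$. Then $\alpha(G_t)\ge n-t$, and hence
\[
\gn(G_t,s)\ge t-\rho\ge n-\alpha(G_t)-\rho.
\]
We have $\alpha(G_0)=n$, while $\alpha(G_{n-m})\le m+\rho$ by (\ref{Eq:Basic}). The graph $G_{t+1}$ is obtained from $G_t$ by adding edges at a single vertex, which lowers the independence number by at most one. So $\alpha(G_t)=a$ for some $t$.

(b) Put $\tau=n-a$ and $\theta=(a-m-h)/\tau$, so that $0<\theta<1$. Partition $B_\tau$ into independent sets $C_1,\dots,C_h$. For each $i$, add to $B_\tau^+$ a set $S_i$ of $\lceil\theta|C_i|\rceil$ new vertices, each with neighbourhood $C_i$. This adds at most $\theta\tau+h=a-m$ vertices. Add isolated vertices to bring the order to $n$, and call the result $G$. It is triangle-free, and the $a$ vertices outside $B_\tau$ are independent.

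Let $s=2^\tau$, and regard each value as a string of $\tau$ bits. In each of the first $(1-\theta)\tau$ positions, the players of $B_\tau^+$ use the binary strategy of Lemma \ref{Lem:Strategy}. The players of $C_i$ have $\theta\tau|C_i|$ bits left between them. Pair these with distinct bits belonging to players of $S_i$, and let each bit in a pair be guessed equal to the other. All remaining bits are guessed to be $0$. There are at least $2^{(1-\theta)\tau(\tau-1)+\theta\tau^2}$ winning assignments, so $\gn(G)\ge\tau-1+\theta$. Now (\ref{Eq:Basic}) gives $\alpha(G)<a+1$. Hence $\alpha(G)=a$ and $\delta(G)\le1-\theta$, as required.
\end{proof}

\section{A family of tileable graphs}\label{Sec:Base}
Our graph is obtained from a disjoint union of cliques by cancelling their edges with further matrices of low rank, in the spirit of \cite{CPR,Pudlak}. To exclude triangles we use Behrend's spheres \cite{Behrend}, in the manner of Ruzsa and Szemer\'edi \cite{RS}. Most of the work lies in finding the tiles.

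Fix an integer $d\ge3$, and let $Q$ be an integer which is sufficiently large in terms of $d$. Put
\[
b=\lceil d\log_2Q\rceil,\qquad T=db,\qquad P=Q^{d+1}.
\]
We may assume that $Q\ge d$, that $((T+2)Q)^d\le P$, and that $10(T+1)d\le P$.

By the pigeonhole principle, some sphere centred at the origin contains a set $Y\subseteq\{1,\dots,Q\}^d$ with $|Y|\ge Q^{d-2}/d$. Let $W=\{1,\dots,Q\}^d\times Y$, so that $Q^{2d-3}\le|W|\le P^2$. For $0\le\lambda\le T+1$, define an equivalence relation $E_\lambda$ on $W$ by relating $(x,y)$ and $(x',y')$ when $x+\lambda y=x'+\lambda y'$. Each of these relations has at most $P$ classes. We write $E_*$ for $E_{T+1}$.

\begin{lemma}\label{Lem:W}
The relations $E_0,\dots,E_{T+1}$ have the following properties.
\begin{itemize}
\item[\rm(a)] Two distinct elements of $W$ are related by at most one of them.
\item[\rm(b)] If $\lambda,\mu,\nu$ are distinct and $u\,E_\lambda\,v\,E_\mu\,w\,E_\nu\,u$, then $u=v=w$.
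\end{itemize}
\end{lemma}

\begin{proof}
(a) The vectors $x+\lambda y$ and $x+\mu y$ determine $(x,y)$ when $\lambda\ne\mu$.

(b) Write $u=(x_u,y_u)$, and similarly for $v$ and $w$. Adding the three equations gives
\[
(\nu-\lambda)y_u+(\lambda-\mu)y_v+(\mu-\nu)y_w=0.
\]
The coefficients are non-zero and sum to zero, so one of the three points is a convex combination of the other two with positive weights. Since they lie on a sphere, they are equal. Then $x_u=x_v=x_w$ as well.
\end{proof}

We call $1,\dots,T$ the \emph{colours}. Each colour can be written uniquely as $\lambda=(j-1)b+\beta$ with $1\le j\le d$ and $1\le\beta\le b$, and we call $j=\ell(\lambda)$ its \emph{level}. Label the elements of $Y$ with distinct binary strings of length $b$. Let $K_\lambda$ relate $(x,y)$ and $(x',y')$ when $x=x'$ and the labels of $y$ and $y'$ first differ in position $\beta$. Each $K_\lambda$ is a bipartite graph on $W$, and
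\begin{equation}\label{Eq:K}
\sum_{\ell(\lambda)=j}K_\lambda=E_0-I\qquad(1\le j\le d).
\end{equation}
For a colour $\lambda$, and for $1\le i\le d$ and $0\le k\le d$, put
\[
R_{\lambda,i}=\begin{cases}E_\lambda&\text{if }i<\ell(\lambda),\\ K_\lambda&\text{if }i=\ell(\lambda),\\ E_0&\text{if }i>\ell(\lambda),\end{cases}
\qquad\qquad R_\lambda^{(k)}=R_{\lambda,1}\otimes\dots\otimes R_{\lambda,k}.
\]
An empty tensor product is the $1\times1$ matrix $(1)$.

We say that one matrix \emph{avoids} another if their supports are disjoint. For distinct colours $\lambda$ and $\mu$,
\begin{equation}\label{Eq:Disjoint}
R_\lambda^{(k)}\text{ avoids }R_\mu^{(k)}\quad\text{whenever }\min\{\ell(\lambda),\ell(\mu)\}\le k.
\end{equation}
Indeed, suppose that $\ell(\lambda)\le\ell(\mu)$, and look at coordinate $\ell(\lambda)$. If the levels are equal then $K_\lambda$ avoids $K_\mu$ by (\ref{Eq:K}). Otherwise $K_\lambda$ avoids $E_\mu$ by Lemma \ref{Lem:W}(a).

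\begin{definition}
The graph $B=B(d,Q)$ has vertex set $W^d$. Vertices $u$ and $v$ are joined by an edge of colour $\lambda$ if $R_\lambda^{(d)}(u,v)=1$ and $u_i\ne v_i$ for some $i<\ell(\lambda)$.
\end{definition}

By (\ref{Eq:Disjoint}), each edge has just one colour. We call $U_1\times\dots\times U_k\subseteq W^k$ a \emph{box} if there is a colour $\lambda$ such that each $U_i$ is contained in a class of one of $E_0$, $E_*$ and $E_\lambda$. A \emph{box rectangle} is a rectangle both of whose sides are boxes.

\begin{proposition}\label{Prop:B}
The graph $B$ and its adjacency matrix $A$ have the following properties.
\begin{itemize}
\item[\rm(a)] Every box in $W^d$ induces a bipartite subgraph, and every class of $E_0^{\otimes d}$ or $E_*^{\otimes d}$ is independent.
\item[\rm(b)] $B$ is triangle-free.
\item[\rm(c)] $A-I=\sum_{\lambda=1}^TR_\lambda^{(d)}-E_0^{\otimes d}$.
\end{itemize}
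\end{proposition}

\begin{proof}
We use two observations. First, the edges of colour $\lambda$ form a bipartite graph, since projection onto coordinate $\ell(\lambda)$ maps them to edges of $K_\lambda$. Second, an edge of colour $\mu$ has a coordinate in which its ends are distinct and related by $E_\mu$. By Lemma \ref{Lem:W}(a), they are related there by no other $E_\nu$.

(a) By the second observation, a box with associated colour $\lambda$ contains only edges of colour $\lambda$, and a class of $E_0^{\otimes d}$ or $E_*^{\otimes d}$ contains no edges at all.

(b) Suppose that $uvw$ is a triangle. Its edges do not all have the same colour. If $uv$ and $vw$ have colour $\lambda$, then in every coordinate $u$ and $w$ are related by $E_\lambda$ or $E_0$, so $uw$ also has colour $\lambda$. Hence the three colours are distinct. Let $uv$ be an edge whose colour has the least level $j$, and choose $i<j$ with $u_i\ne v_i$. Then $u_i,v_i,w_i$ contradict Lemma \ref{Lem:W}(b).

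(c) The pairs related by $R_\lambda^{(d)}$ are the edges of colour $\lambda$, together with the related pairs which agree in all coordinates before $\ell(\lambda)$. So (\ref{Eq:K}) gives
\[
\sum_\lambda R_\lambda^{(d)}=A+\sum_{j=1}^dI^{\otimes(j-1)}\otimes(E_0-I)\otimes E_0^{\otimes(d-j)}=A+E_0^{\otimes d}-I.\qedhere
\]
\end{proof}

We shall pass from $J$ to $A-I$ one coordinate at a time, using only tiles at each step. The relation $E_*$, which plays no part in the definition of $B$, serves to correct the diagonal along the way. For $0\le k\le d$, define matrices on $W^k$ by
\[
N_\lambda^{(k)}=\begin{cases}R_\lambda^{(k)}&\text{if }\ell(\lambda)\le k,\\ R_\lambda^{(k)}-E_*^{\otimes k}&\text{if }\ell(\lambda)>k,\end{cases}
\qquad\qquad M_k=E_*^{\otimes k}+\sum_{\lambda=1}^TN_\lambda^{(k)},
\]
and put $L_k=M_k\otimes J^{\otimes(d-k)}$, where $J$ has order $|W|$. Then $L_0$ is the all-one matrix, and Proposition \ref{Prop:B}(c) gives
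\begin{equation}\label{Eq:End}
L_d=(A-I)+E_0^{\otimes d}+E_*^{\otimes d}.
\end{equation}

\begin{lemma}\label{Lem:Boxes}
Let $0\le k\le d$.
\begin{itemize}
\item[\rm(a)] For each colour $\lambda$, the matrix $N_\lambda^{(k)}$ is a combination of at most $dP^{k+3}$ box rectangles, each of which avoids $R_\mu^{(k)}$ for all colours $\mu\ne\lambda$.
\item[\rm(b)] The matrix $E_*^{\otimes k}$ is a sum of at most $P^k$ box rectangles, each of which avoids $R_\mu^{(k)}$ for all colours $\mu$ of level at most $k$.
\end{itemize}
\end{lemma}

\begin{proof}
Each $E_\nu$ is a sum of at most $P$ rectangles, one for each class. Any integer matrix on $W$ is a combination of at most $P^4$ rectangles, one for each non-zero entry.

(a) If $\ell(\lambda)\le k$, expand the factor $K_\lambda$ of $R_\lambda^{(k)}$ by entries and the other factors by classes. This gives at most $P^{k+3}$ box rectangles inside the support of $R_\lambda^{(k)}$, and (\ref{Eq:Disjoint}) applies. If $\ell(\lambda)>k$, then
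\[
N_\lambda^{(k)}=E_\lambda^{\otimes k}-E_*^{\otimes k}=\sum_{i=1}^kE_*^{\otimes(i-1)}\otimes(E_\lambda-E_*)\otimes E_\lambda^{\otimes(k-i)}.
\]
In the $i$th term, expand $E_\lambda-E_*$ by entries and the other factors by classes, obtaining at most $P^{k+3}$ box rectangles. Since $E_\lambda-E_*$ has zero diagonal, each of these has in coordinate $i$ a fixed pair of distinct elements, related by $E_\lambda$ or $E_*$. By Lemma \ref{Lem:W}(a), this pair is related neither by $E_0$ nor by $E_\mu$ for a colour $\mu\ne\lambda$. So it is not related by $R_{\mu,i}$.

(b) Expand every factor by classes, and note that $E_*$ avoids $K_\mu$, which is the factor of $R_\mu^{(k)}$ in coordinate $\ell(\mu)$.
\end{proof}

\begin{lemma}\label{Lem:Step}
For $0\le k<d$, the matrix $L_k-L_{k+1}$ is a combination of at most $4(T+1)dP^{2d-k+5}$ tiles.
\end{lemma}

\begin{proof}
We have $L_k-L_{k+1}=(M_k\otimes J-M_{k+1})\otimes J^{\otimes(d-k-1)}$. Fix $w,w'\in W$, and let $\Phi$ be the submatrix of $M_k\otimes J-M_{k+1}$ whose rows have last coordinate $w$ and whose columns have last coordinate $w'$. We regard $\Phi$ as a matrix on $W^k$.

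Call a colour $\lambda$ \emph{live} if $R_{\lambda,k+1}(w,w')=1$. Let $t$ be the number of live colours of level greater than $k$, and let $t'$ be the number of all colours of level greater than $k+1$. Since
\[
M_{k+1}=\sum_\lambda R_\lambda^{(k+1)}+(1-t')E_*^{\otimes(k+1)},
\]
the corresponding submatrix of $M_{k+1}$ is $\sum_{\lambda\text{ live}}N_\lambda^{(k)}+\bigl(t+(1-t')E_*(w,w')\bigr)E_*^{\otimes k}$. Hence
\begin{equation}\label{Eq:Block}
\Phi=\sum_{\lambda\text{ not live}}N_\lambda^{(k)}+\gamma E_*^{\otimes k},\qquad\text{where }\gamma=1-t-(1-t')E_*(w,w').
\end{equation}

We claim that $\gamma=0$ whenever $t>0$. For a colour of level $k+1$ the relation $R_{\lambda,k+1}$ is $K_\lambda$, and for a colour of higher level it is $E_\lambda$. If $w=w'$, it follows that $t=t'$ and $E_*(w,w')=1$, so $\gamma=0$. If $w\ne w'$, then at most one of these relations and $E_*$ contains $(w,w')$, by (\ref{Eq:K}) and Lemma \ref{Lem:W}(a). So $t>0$ forces $t=1$ and $E_*(w,w')=0$, and again $\gamma=0$.

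Thus the last term of (\ref{Eq:Block}) is present only when all live colours have level at most $k$. By Lemma \ref{Lem:Boxes}, $\Phi$ is a combination of at most $(T+1)dP^{k+3}$ box rectangles $\one_U\one_{U'}^\top$, each of which avoids $R_\mu^{(k)}$ for every live colour $\mu$.

Write $J^{\otimes(d-k-1)}$ as a sum of at most $P^{2(d-k-1)}$ rectangles whose sides $F,F'$ are classes of $E_0^{\otimes(d-k-1)}$. The contribution of $(w,w')$ to $L_k-L_{k+1}$ is then a combination of rectangles with sides
\[
U\times\{w\}\times F\qquad\text{and}\qquad U'\times\{w'\}\times F'.
\]
No edge has one end in each side. For if there were one, of colour $\mu$, then $\mu$ would be live and $R_\mu^{(k)}$ would have a non-zero entry in $U\times U'$. Each side is a box, so it can be partitioned into two independent sets by Proposition \ref{Prop:B}(a). The rectangle is therefore a sum of four tiles.

There are at most $P^4$ pairs $(w,w')$, so the number of tiles is at most
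\[
P^4\cdot(T+1)dP^{k+3}\cdot P^{2(d-k-1)}\cdot4=4(T+1)dP^{2d-k+5}.\qedhere
\]
\end{proof}

\begin{theorem}\label{Thm:Tileable}
Let $d\ge3$, let $Q$ be sufficiently large in terms of $d$, and put $P=Q^{d+1}$. The triangle-free graph $B(d,Q)$ has at least $P^{2d-5}$ vertices and chromatic number at most $P^d$. For each $0\le k\le d$ it is $(\rho_k,P^{d+4},P^{2d-k+6})$-tileable, where $\rho_0=1$ and $\rho_k=P^{k+4}$ for $k\ge1$.
\end{theorem}

\begin{proof}
The number of vertices is at least $Q^{d(2d-3)}\ge P^{2d-5}$, and the classes of $E_0^{\otimes d}$ give the colouring.

By Proposition \ref{Prop:B}(c) and Lemma \ref{Lem:Boxes}(a), the matrix $A-I$ is a combination of at most $(T+1)dP^{d+3}$ box rectangles. Splitting each side into two independent sets gives at most $P^{d+4}$ rectangles with independent sides.

Take $L=L_k$. For $k=0$ this is a single rectangle. In general Lemma \ref{Lem:Boxes} shows that it is a combination of at most $(T+1)dP^{k+3}\le P^{k+4}$ rectangles. By (\ref{Eq:End}),
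\[
L_k-(A-I)=\sum_{i=k}^{d-1}(L_i-L_{i+1})+E_0^{\otimes d}+E_*^{\otimes d}.
\]
By Lemma \ref{Lem:Step} and Proposition \ref{Prop:B}(a), the right-hand side is a combination of at most
\[
8(T+1)dP^{2d-k+5}+2P^d\le P^{2d-k+6}
\]
tiles.
\end{proof}

\section{Triangle-free graphs with small gap}\label{Sec:Main}
It remains to choose the parameters.

\begin{lemma}\label{Lem:Parameters}
Let $0<\epsilon<1/2$, let $n$ be sufficiently large in terms of $\epsilon$, and let $a_0$ be a real number with $n^{1/2+\epsilon}\le a_0\le n^{(2+\epsilon)/3}$. Then there is a graph $B$ as in Proposition \ref{Prop:Copies} for which
\[
m+\rho+h<a_0\qquad\text{and}\qquad\rho\le n^{2+\epsilon}/a_0^3.
\]
\end{lemma}

\begin{proof}
Let $d=10+\lceil20/\epsilon\rceil$, and let $Q$ be the least positive integer for which $P=Q^{d+1}$ satisfies $P^{d-10}\ge n/a_0$. Since $n/a_0\ge n^{1/6}$, the number $Q$ tends to infinity with $n$, uniformly in $a_0$. So for large $n$ Theorem \ref{Thm:Tileable} applies, and $P^{d-10}\le2n/a_0\le n^{1/2}$. It follows that
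\[
P\le n^{\epsilon/40},\qquad P^d\le P^{11}n/a_0,\qquad P^{d+7}\le P^{18}n^{1/2-\epsilon}\le a_0.
\]
Let $k$ be the least non-negative integer with $P^{2d-k+7}\le a_0$. The last inequality shows that $k\le d$. We use $B(d,Q)$ with this $k$, taking $\rho=\rho_k$ and $h=P^d$. Then
\[
m+\rho+h\le\bigl(P^{2d-k+6}+nP^{9-d}+P^{d+4}\bigr)+P^{d+4}+P^d\le 5a_0/P<a_0.
\]
If $k=0$, then $\rho=1\le n^{2+\epsilon}/a_0^3$. If $k\ge1$, then $P^{2d-k+8}>a_0$, and so
\[
\rho=P^{k+4}<P^{2d+12}/a_0\le P^{34}n^2/a_0^3\le n^{2+\epsilon}/a_0^3.\qedhere
\]
\end{proof}

\begin{theorem}\label{Thm:Construction}
Let $\epsilon>0$ and let $n$ be sufficiently large in terms of $\epsilon$. For every integer $a$ with $n^{1/2+\epsilon}\le a\le n/2$, there is a triangle-free graph $G$ with $n$ vertices and independence number $a$ such that
\[
\gn(G,s)\ge n-a-\max\{1,\ n^{2+\epsilon}/a^3\}\qquad\text{for every }s\ge2.
\]
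\end{theorem}

\begin{proof}
Decreasing $\epsilon$ strengthens the statement, so we may assume that $\epsilon\le1/4$. Then $1/2+\epsilon\le(2+\epsilon)/3$. Apply Lemma \ref{Lem:Parameters} with $a_0=\min\{a,n^{(2+\epsilon)/3}\}$, and then Proposition \ref{Prop:Copies}(a).
\end{proof}

We can now answer the question of the introduction.

\begin{theorem}\label{Thm:Main}
Let $\epsilon>0$, let $n$ be sufficiently large in terms of $\epsilon$, and let $a$ be an integer.
\begin{itemize}
\item[\rm(a)] If $n^{1/2+\epsilon}\le a\le n^{2/3}$, then
\[
\frac{n^2}{11a^3}\le\delta(n,a)\le\frac{n^{2+\epsilon}}{a^3}.
\]
\item[\rm(b)] If $n^{2/3+\epsilon}\le a\le n/2$, then
\[
\frac{n-2a}{n-a}\le\delta(n,a)\le\frac{n-2a}{n-a}+n^{-1/3+\epsilon}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem \ref{Thm:Upper}, the case $a=n/2$ being trivial. The upper bound in (a) follows from Theorem \ref{Thm:Construction}.

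For (b) we may again assume that $\epsilon\le1/4$. Apply Lemma \ref{Lem:Parameters} with $a_0=n^{(2+\epsilon)/3}$. This gives $\rho=1$ and $m+h<a_0\le a$. So Proposition \ref{Prop:Copies}(b) applies, and $(m+h)/(n-a)\le2a_0/n\le n^{-1/3+\epsilon}$.
\end{proof}

The matrices found in \cite{CDR} for the Clebsch, $M_{22}$ and Higman--Sims graphs have rank $\alpha(G)+1$ over $\mathbb F_2$ or $\mathbb F_3$. Our results determine the least exponent of $\alpha(G)$ at which this can happen.

\begin{corollary}\label{Cor:Minrank}
Let $\epsilon>0$ and let $n$ be sufficiently large in terms of $\epsilon$. For every integer $a$ with $n^{2/3+\epsilon}\le a<n/2$, there is a triangle-free graph with $n$ vertices and independence number $a$ whose minrank is exactly $a+1$ over every finite field.

Conversely, a triangle-free graph with independence number $a$ and minrank at most $a+1$ over some finite field has at most $2a+\sqrt{10}\,a^{3/2}$ vertices. The same holds under the weaker assumption that its gap is at most $1$.
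\end{corollary}

\begin{proof}
Take the graph constructed in Theorem \ref{Thm:Construction}, for which $\rho=1$ in this range. Its strategy comes from Lemma \ref{Lem:Strategy} and is linear with integer coefficients, so the proof of that lemma applies over any finite field. The winning assignments then form the kernel of a representing matrix with unit diagonal, and this kernel has dimension at least $n-a-1$. So the minrank is at most $a+1$. It is also at least $n-\gn(G)$, which exceeds $a$ by Theorem \ref{Thm:Upper}.

For the converse, minrank at most $a+1$ implies gap at most $1$. If the graph has $n>2a$ vertices, Theorem \ref{Thm:Upper} then gives $(n-2a)^2\le10a^3$.
\end{proof}

\begin{remark}
Theorem \ref{Thm:Main} leaves the window $a=n^{2/3+o(1)}$ between its two parts. There Theorems \ref{Thm:Upper} and \ref{Thm:Construction} give $1-o(1)\le\delta(n,a)\le n^{o(1)}$. They locate the exponent at which the gap becomes unbounded, but not the exact order of magnitude.
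\end{remark}

\begin{problem}
Are there arbitrarily large triangle-free graphs $G$ with $\alpha(G)=O(|V(G)|^{2/3})$ and $\gn(G)\ge|V(G)|-\alpha(G)-1$?
\end{problem}

\end{document}
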